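\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Well-posedness threshold of random equilibrium layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace{.1in}

We ask when the layer $z=\phi(Wz+b)$ has exactly one equilibrium for \emph{every} input $b\in\R^n$. The weights are iid $N(0,\sigma^2/n)$, and $\phi$ is ReLU, $\tanh$, or any activation whose slopes range from $0$ to $1$. Monotone operator theory guarantees the property for $\sigma<1/\sqrt2$, while the spectral radius rule suggests that it persists up to $\sigma=1$. We prove that neither value is the threshold. The property is lost within a window of width $n^{-\Omega(1)}$ around a deterministic gain $\sigma_n$, which is the same for all such activations and satisfies $0.791\le\sigma_n\le0.828$ for large $n$. The lower bound comes from a lifted Gaussian min-max comparison, and the upper bound from rounding a pair of spectral vectors to a set of active neurons. As a consequence, a large Gaussian reservoir with spectral radius $0.9$ typically violates the echo state property for some constant input. Also, for gains between $1/\sqrt2$ and $0.79$ the layer is typically well-posed although it has no diagonal Lyapunov certificate.

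\vspace{.2in}\noindent{\bf Index Terms: Equilibrium models; Echo state property; P-matrices; Gaussian comparison}.

\section{Introduction}
\label{sec:intro}

Many neural architectures define their output through a fixed point equation. Deep equilibrium and implicit models \cite{BKK19,EGTAT21} do so by design, and recurrent networks and reservoirs \cite{Jae01} do so whenever their input is held constant. Such a model represents a function only if each input determines exactly one fixed point. This property is called \emph{well-posedness} \cite{EGTAT21}. Since the weights are commonly drawn at random, one would like to know how large their variance can be before it is lost.

Two kinds of answer are in use. The first consists of sufficient conditions, such as contraction, monotonicity \cite{WK20}, and its diagonally weighted version \cite{RWM20}. The second is the rule that the spectral radius should be below one. Specially designed matrices violate this rule \cite{YJK12}, but it is the standard recipe for \emph{random} weights \cite{Jae01,Luk12}, where mean field theory \cite{SCS88} and pointwise contraction estimates \cite{ZMW12} lend it support. For Gaussian weights of gain $\sigma$, monotonicity requires $\sigma<1/\sqrt2$ and the rule requires $\sigma<1$. To our knowledge it has been open whether either is the true threshold. In particular, it was not known whether the rule is valid, over all inputs, for a typical large random matrix.

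We answer both questions in the negative. The closest earlier results are reviewed in Section \ref{sec:related}, once the notation is in place.

\subsection{Our contributions}

We start from a classical reduction: the critical gain is the reciprocal of the largest real eigenvalue among all $2^n-1$ principal submatrices of the normalized weight matrix (Section \ref{sec:setup}). Our results are the following.

\begin{itemize}
\item Approximate eigenvectors of principal submatrices can be repaired to exact witnesses of ill-posedness, uniformly over all submatrices (Theorem \ref{thm:repair}).
\item A closed form bound shows that the critical gain is at least $0.791$ (Theorem \ref{thm:up} and Section \ref{sec:num}).
\item A construction, also with a closed form analysis, shows that it is at most $0.828$ (Theorem \ref{thm:low} and Section \ref{sec:num}).
\item The transition is sharp. Together with the two bounds, this gives the main result (Theorem \ref{thm:main} and Table \ref{tab:all}).
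\item The spectral radius rule fails for typical Gaussian reservoirs (Corollary \ref{cor:esp}), and diagonal Lyapunov certificates stop exactly at $1/\sqrt2$, strictly below the threshold (Corollary \ref{cor:lmi}).
\end{itemize}

We do not determine the exact position of the threshold inside $[0.791,0.828]$, and we do not prove that it converges as $n\to\infty$.

\section{Critical gain -- mathematical setup}
\label{sec:setup}

Let $G\in\R^{n\times n}$ have iid $N(0,1/n)$ entries, let $\sigma>0$, and set $W=\sigma G$. We study the equation
\begin{equation}\label{eq:layer}
\mbox{\textbf{\emph{Equilibrium layer:}}}\qquad\qquad z=\phi(Wz+b),\qquad z,b\in\R^n,
\end{equation}
where $\phi$ acts on each coordinate. The layer is \emph{well-posed} if (\ref{eq:layer}) has exactly one solution for every $b$. Equivalently, the residual map $a\mapsto a-W\phi(a)$ is a bijection of $\R^n$. We call $\phi$ \emph{admissible} if it is Lipschitz with $\operatorname{ess\,inf}\phi'=0$ and $\operatorname{ess\,sup}\phi'=1$. ReLU, $\tanh$, and softplus are examples.

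We write $\|\cdot\|$ for the Euclidean and operator norms, and $s_{\min}$ for the least singular value. For $S\subseteq\{1,\dots,n\}$, $G_S$ is the principal submatrix on $S$, and $x_S$ is $x$ with its entries outside $S$ set to zero. The letters $c,C$ denote positive constants that do not depend on $n$. ``With high probability'' (whp) means with probability tending to one. We often use the standard bound $\Pp(\|G\|>3)\le e^{-n/2}$.

The central quantity is
\begin{equation}\label{eq:rho}
\rho(G)\triangleq\max\{\lambda\in\R:\ \lambda\mbox{ is an eigenvalue of }G_S\mbox{ for some }S\neq\emptyset\}.
\end{equation}
A real matrix $M$ is a \emph{P-matrix} if all its principal minors are positive. By a theorem of Fiedler and Pt\'ak (\cite{FP62}, \cite[Theorem 3.3.4]{CPS92}), this holds if and only if all real eigenvalues of all principal submatrices are positive, and also if and only if every $x\ne0$ has a coordinate with $x_i(Mx)_i>0$. Taking $M=\lambda I-G$ turns (\ref{eq:rho}) into a feasibility problem:
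\begin{equation}\label{eq:feas}
\rho(G)\ge\lambda\qquad\Longleftrightarrow\qquad \exists\,x\neq0:\quad x_i(Gx)_i\ge\lambda x_i^2\quad\mbox{for all }i.
\end{equation}

The link with (\ref{eq:layer}) is deterministic. For ReLU it is the classical uniqueness theorem for linear complementarity problems (see \cite{CPS92}, and \cite{NC21} for its use in neural networks).

\begin{lemma}\label{lem:red}
Let $\phi$ be admissible. If $\sigma\rho(G)<1$, the layer is well-posed. If $\sigma\rho(G)>1$, then (\ref{eq:layer}) has at least two solutions for some $b$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:red}.
\end{proof}

We therefore call $1/\rho(G)$ the \emph{critical gain}.

\subsection{Related technical results}
\label{sec:related}

Summing (\ref{eq:feas}) over $i$ bounds $\rho(G)$ by the top eigenvalue of $(G+G^T)/2$, which tends to $\sqrt2$. This is the monotonicity condition of \cite{WK20}. In the other direction, the largest real eigenvalue of $G$ itself tends to $1$ \cite{RS14}, as does its spectral radius \cite{Gem86}. These facts place the critical gain asymptotically in $[1/\sqrt2,1]$, and we know of no earlier improvement of either endpoint. For symmetric matrices the two estimates coincide. For general matrices, testing the P-property is co-NP-complete \cite{Cox94}.

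The same matrix question arises for large Lotka--Volterra systems. There, uniqueness is proved for $\sigma<1/\sqrt2$ in \cite{CMN23}, and the value $1$ has been conjectured as the P-matrix threshold \cite{Cle22}.\footnote{This attribution is from memory. No proof below depends on it.} The analyses in \cite{SCS88,ZMW12,AS22} concern inputs or states chosen without reference to $W$. They do not address the quantifier ``for every $b$''.

The feedforward counterpart of our problem is the injectivity of $x\mapsto\max(Ax,0)$. It was studied in \cite{PKLDH22,MBBDN23,Sto24}, and its threshold was recently determined in \cite{Xie26}. That problem is a spherical perceptron, whose constraints are independent and identically distributed. In (\ref{eq:feas}), the $i$-th constraint is tied to the $i$-th unknown and disappears when that unknown vanishes, so those results do not apply. We do use Gordon's comparison \cite{Gor85} in its large deviation form. This is the partial lifting technique of Stojnic \cite{Sto13}, which \cite{Sto24} applies to ReLU injectivity.

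\subsection{Least singular value view}

Real eigenvalues of nonsymmetric matrices are unstable under perturbations. We therefore also work with
\begin{equation}\label{eq:Phi}
\Phi_G(\lambda)\triangleq\min_{S\neq\emptyset}s_{\min}(G_S-\lambda I),
\end{equation}
which is $1$-Lipschitz in $G$ and vanishes at $\lambda=\rho(G)$. For an arbitrary matrix, a small value of $\Phi_G(\lambda)$ says little about $\rho(G)$, as a large nilpotent Jordan block shows. Gaussian matrices behave better.

\begin{theorem}\label{thm:repair}
There are absolute constants $c_0,J>0$ and sets $\cG_n\subseteq\{G:\|G\|\le3\}$ with $\Pp(G\notin\cG_n)\le Ce^{-cn}$ such that, for all $G\in\cG_n$, $\lambda\in[1,3]$, and $\epsilon\in(0,1]$,
\[
\Phi_G(\lambda)\le c_0\epsilon^J\qquad\Longrightarrow\qquad\rho(G)\ge\lambda-\epsilon.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:repair}.
\end{proof}

\section{Well-posedness -- connection to Gaussian min-max comparison}
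\label{sec:up}

We first recall the comparison inequality.

\begin{theorem}[Gordon \cite{Gor85}]\label{thm:gordon}
Let $(X_{ij})$ and $(Y_{ij})$ be finite centered Gaussian arrays with $\E X_{ij}^2=\E Y_{ij}^2$, $\E X_{ij}X_{ik}\le\E Y_{ij}Y_{ik}$, and $\E X_{ij}X_{lk}\ge\E Y_{ij}Y_{lk}$ for $i\ne l$. Then, for all real $a_{ij}$ and $t$,
\[
\Pp\Big(\min_i\max_j(X_{ij}+a_{ij})<t\Big)\le\Pp\Big(\min_i\max_j(Y_{ij}+a_{ij})<t\Big).
\]
\end{theorem}

The range of $j$ may depend on $i$, since entries can be repeated. Passing to finite nets extends the inequality to continuous processes on compact sets, with ``$\le t$'' on the right.

Fix $0<B<A<1$. For independent standard normals $u,v$ we have $\Pp(|u|\le k|v|)=\frac2\pi\arctan k$. Splitting according to the sign of $Au^2-Bv^2$ and rescaling gives
\begin{equation}\label{eq:M}
M(A,B)\triangleq\E\, e^{\frac12(Au^2-Bv^2)_+}
=\frac2\pi\left(\arctan\sqrt{\frac BA}+\frac{\arctan\sqrt{\frac{A(1+B)}{B(1-A)}}}{\sqrt{(1-A)(1+B)}}\right).
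\end{equation}
Set
\begin{equation}\label{eq:rhobar}
\bar\rho(A,B)\triangleq\Big(\frac1A+\frac1B\Big)\sqrt{\frac{\log M(A,B)}{2\left(1+\frac1B-\frac1A\right)}}.
\end{equation}
Let $r>\bar\rho(A,B)$. Define $\tau>0$ and $p=\tau/A<q=\tau/B$ by requiring $r=(p+q)/2$. The assumption on $r$ then reads
\begin{equation}\label{eq:cond}
\log M(A,B)<\frac{\tau^2}2\Big(1+\frac1B-\frac1A\Big).
\end{equation}
We bound the probability of $\mathcal E=\{r\le\rho(G)\le3\}$ in three steps, assuming $r\le3$.

\medskip\noindent\underline{\textbf{\emph{(i) Passing to the comparison process.}}}
Let $g_0\in\R$ and $g,h\in\R^n$ be standard Gaussian, independent of each other and of $G$. The outer index is $(S,x,\lambda)$, where $x$ is a unit vector supported on $S$ and $\lambda\in[r,3]$. The inner index is a unit vector $y$ supported on $S$. Take
\[
X=\sqrt n\,y^TGx+g_0,\qquad Y=y^Tg-h^Tx,
\]
with the common shift $-\lambda\sqrt n\,y^Tx$. The covariance of $X$ exceeds that of $Y$ by $(1-x^Tx')(1-y^Ty')$. This is nonnegative and vanishes when $x=x'$, so Theorem \ref{thm:gordon} applies.

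On $\mathcal E$, an eigenvector of some $G_S$ shows that the shifted min-max of $X$ is at most $g_0$. Taking $t=-\tau\sqrt n$ and writing $\xi=\sqrt n\,x$, we obtain
\begin{equation}\label{eq:dual}
\Pp(\mathcal E)\,\Pp(g_0<-\tau\sqrt n)\le\Pp\Big(\max_{S,\xi,\lambda}L\ge\tau n\Big),
\qquad L\triangleq h^T\xi-\sqrt n\,\|g_S-\lambda\xi\|.
\end{equation}

\medskip\noindent\underline{\textbf{\emph{(ii) Eliminating $S$, $\xi$, and $\lambda$.}}}
Let $(u_i(\omega),v_i(\omega))$ be the pair $(g_i,h_i)$ rotated by the angle $\omega$. We claim that, deterministically,
\begin{equation}\label{eq:det}
L\le\frac12\max_\omega\sum_{i=1}^n\Big(\frac{u_i(\omega)^2}p-\frac{v_i(\omega)^2}q\Big)_+-\frac n2(q-p)
\end{equation}
whenever $\lambda\ge r$ and $\xi$ is supported on $S$ with $\|\xi\|^2=n$.

By continuity in $\lambda$ we may assume $g_S\ne\lambda\xi$. Put $\beta=\sqrt n/\|g_S-\lambda\xi\|$, and let $t>1/(\beta q)$ solve
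\begin{equation}\label{eq:t}
\Big(tp+\frac1\beta\Big)\Big(tq-\frac1\beta\Big)=\lambda^2.
\end{equation}
The arithmetic-geometric mean inequality gives $\lambda\le t(p+q)/2=tr$, and so $t\ge1$. Set $a=1/\beta-t(q-p)$ and $d=a+\beta\lambda^2$. By (\ref{eq:t}), $d=\beta t^2pq>0$. Maximizing over each $\xi_i$ separately gives
\begin{align*}
L&=h^T\xi-\frac\beta2\|g_S-\lambda\xi\|^2-\frac n{2\beta}+\frac a2\big(n-\|\xi\|^2\big)\\
&\le\frac12\sum_{i\in S}\Big(\frac{(h_i+\beta\lambda g_i)^2}d-\beta g_i^2\Big)-\frac{nt}2(q-p).
\end{align*}
The quadratic form in the sum has determinant and trace
\[
-\frac\beta d=-\frac1{t^2pq}\qquad\mbox{and}\qquad\frac{1-a\beta}d=\frac1{tp}-\frac1{tq}.
\]
It therefore equals $\frac1t\big(u_i(\omega)^2/p-v_i(\omega)^2/q\big)$ for an angle $\omega$ that does not depend on $i$. Taking positive parts and using $t\ge1$ proves (\ref{eq:det}).

\medskip\noindent\underline{\textbf{\emph{(iii) Estimating the probability.}}}
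By (\ref{eq:det}), the event on the right of (\ref{eq:dual}) implies
\begin{equation}\label{eq:event}
\max_\omega\ \frac12\sum_{i=1}^n\big(Au_i(\omega)^2-Bv_i(\omega)^2\big)_+\ge\frac{n\tau^2}2\Big(2+\frac1B-\frac1A\Big).
\end{equation}
Choose $C$ so large that $\|g\|^2+\|h\|^2\le Cn$ outside an event of probability $e^{-\tau^2n}$. The sum in (\ref{eq:event}) is then $O(n)$-Lipschitz in $\omega$, so restricting $\omega$ to $n$ equally spaced angles changes the maximum by $O(1)$. For a fixed angle, all the $u_i(\omega),v_i(\omega)$ are iid standard normals. Markov's inequality, (\ref{eq:dual}), and $\Pp(g_0<-\tau\sqrt n)=e^{-n\tau^2/2+o(n)}$ now give
\[
\Pp(\mathcal E)\le\exp\Big(n\log M(A,B)-\frac{n\tau^2}2\Big(1+\frac1B-\frac1A\Big)+o(n)\Big)+e^{-n\tau^2/2+o(n)}.
\]

\begin{theorem}\label{thm:up}
Let $0<B<A<1$ and $r>\bar\rho(A,B)$. Then $\Pp(\rho(G)\ge r)\le Ce^{-cn}$.
\end{theorem}
\begin{proof}
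By (\ref{eq:cond}), the last display is exponentially small. The remaining event $\rho(G)>3$ implies $\|G\|>3$.
\end{proof}

\section{Ill-posedness -- constructing an active set}
\label{sec:low}

A principal submatrix on $sn$ coordinates chosen independently of $G$ has spectral radius about $\sqrt s$. Nevertheless, deleting well chosen coordinates creates an approximate eigenvalue far above $1$. We choose them by rounding two vectors, in the spirit of the eigenvector rounding used for spin glasses in \cite{ALR87}. Here the rounding leaves an error of constant size in the eigenvector equation, and this error has to be removed afterwards.

Fix $\theta\in(0,\pi)$ and $\lambda\in(1,3]$, and set
\begin{equation}\label{eq:par}
s=\frac\theta\pi,\quad e_\pm=\frac{\theta\pm\sin\theta}\pi,\quad
m=\frac\lambda2\Big(\frac1{e_-}+\frac1{e_+}\Big),\quad
R=\frac\lambda2\Big(\frac1{e_-}-\frac1{e_+}\Big),\quad\alpha=\sqrt{1+8m^2}.
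\end{equation}
Then $0<e_-<e_+<1$ and $m>\max(1,R)$. Throughout this section we assume
\begin{equation}\label{eq:lowcond}
\frac{(\alpha-3)^3}{8(\alpha-1)}<R^2.
\end{equation}
Limits are in probability, and $o(1)$ stands for a quantity whose norm tends to zero in probability. We use two standard random matrix facts.

\begin{itemize}
\item[(F1)] For fixed $m>1$, the empirical law of the squared singular values of $G-mI$ converges. The left endpoint of the support of the limit is $(\alpha-3)^3/(8(\alpha-1))$ \cite{Bai97,BYY14}.
\item[(F2)] Let $\Pi$ be an orthogonal projection, independent of $G$, of rank $sn+o(n)$. For each fixed $k\ge0$,
\[
\tfrac1n\tr G(\Pi G)^k\to0,\qquad\tfrac1n\tr(\Pi G)^{k+1}\to0,\qquad\tfrac1n\|(\Pi G)^k\|_F^2\to s^k.
\]
These are moments of a circular element that is free from a projection \cite{Voi91}. In Wick's formula, only noncrossing pairings of $G$ with $G^T$ survive. There are none in the first two traces and exactly one in the third.
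\end{itemize}

\medskip\noindent\underline{\textbf{\emph{(i) Choosing two directions.}}}
By (F1) and (\ref{eq:lowcond}), whp $s_{\min}(G-mI)<R$. Also $\|G-mI\|\ge|\frac1n\tr G-m|>R$ whp. Hence there is a unit vector $x$, chosen measurably in $G$, for which $y=Gx$ satisfies $\|y-mx\|=R$. Set
\[
a_1=\lambda x-e_-y,\qquad a_2=e_+y-\lambda x.
\]
Direct expansion gives
\[
a_1^Ta_2=e_+e_-\big(R^2-\|y-mx\|^2\big)=0,\qquad y=\frac{a_1+a_2}{e_+-e_-},\qquad\lambda x=\frac{e_+a_1+e_-a_2}{e_+-e_-}.
\]
Let $U=[w_1\ w_2]$ have orthonormal columns with $a_i\in\R w_i$. Then $x$ and $y$ lie in the range of $U$, and
\begin{equation}\label{eq:mean}
\diag(e_+,e_-)\,U^Ty=\lambda U^Tx.
\end{equation}
On the exceptional event, let $U$ be any fixed orthonormal pair.

\medskip\noindent\underline{\textbf{\emph{(ii) Rounding.}}}
Let $O$ be an independent Haar orthogonal matrix. Then $\tilde G=OGO^T$ has the law of $G$, and $\tilde U=OU$ is a uniform orthonormal pair that is independent of $G$. Keep the coordinates whose rows fall in a double wedge:
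\[
S=\big\{i:\ |\tilde U_{i2}|\le\tan(\theta/2)\,|\tilde U_{i1}|\big\}.
\]
Let $D$ be the coordinate projection onto $S$, and put $P=O^TDO$. The matrix $\sqrt n\,\tilde U$ can be realized as an $n\times2$ standard Gaussian matrix multiplied by $I_2+o(1)$. The law of large numbers and an integration in polar coordinates give
\begin{equation}\label{eq:Gamma}
\frac{|S|}n\to s,\qquad\Gamma\triangleq U^TPU=\tilde U^TD\tilde U\to\diag(e_+,e_-).
\end{equation}
Moreover,
\begin{equation}\label{eq:smin}
s_{\min}(\tilde G_S-\lambda I)=\min\big\{\|(PG-\lambda I)z\|:\ Pz=z,\ \|z\|=1\big\}.
\end{equation}

We next describe the law of $P$ given $(G,\tilde U)$. It is invariant under conjugation by all orthogonal maps that fix $w_1$ and $w_2$. Whp $0\prec\Gamma\prec I_2$, and we can define an orthonormal pair $V$, orthogonal to $U$, by
\begin{equation}\label{eq:V}
PU=U\Gamma+V(\Gamma-\Gamma^2)^{1/2}.
\end{equation}
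By invariance, $V$ is uniform among such pairs. Let $F=[U\ V]$. Its range $\mathcal F$ is a four-dimensional $P$-invariant subspace. Thus $P=P_0+P_1$, where $P_0$ projects onto the range of $PU$, which is contained in $\mathcal F$. Given $V$ as well, $P_1$ projects onto a uniformly random subspace of $\mathcal F^\perp$ of dimension $|S|-2$.

We realize $P_1$ as follows. Given $(G,\tilde U,V)$, let $\Pi$ be a uniformly random projection in $\R^n$ of rank $|S|+2$, and let $P_1$ project onto $\operatorname{range}(\Pi)\cap\mathcal F^\perp$. This gives the correct law. The projection $\Pi$ is independent of $G$, the pair $V$ remains uniform given $(G,\tilde U,\Pi)$, and $\Pi-P_1$ is the projection onto $\Pi\mathcal F$. Since $F^T\Pi F\to sI_4$, whp
\begin{equation}\label{eq:couple}
\|(P-\Pi)z\|\le\|F^Tz\|+C\|F^T\Pi z\|\qquad\mbox{for all }z\in\R^n.
\end{equation}

\medskip\noindent\underline{\textbf{\emph{(iii) Removing the rounding error.}}}
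Combining (\ref{eq:mean}), (\ref{eq:Gamma}), and (\ref{eq:V}) gives
\begin{equation}\label{eq:r0}
(PG-\lambda I)x=Py-\lambda x=V\eta+o(1),\qquad\eta\triangleq(\Gamma-\Gamma^2)^{1/2}U^Ty,
\end{equation}
where $\|\eta\|\le3$ whp. The error is not small, but it points in a uniformly random direction, and on such directions $\Pi G/\lambda$ contracts.

Put $r_k=(\Pi G)^kV\eta$. If a matrix $N$ is a function of $(G,\Pi)$ and whp has bounded norm, then the uniformity of $V$ gives $U^TNV=o(1)$ and $V^TNV=(\frac1n\tr N)I_2+o(1)$. Together with (F2), this shows that for each fixed $k\ge0$,
\[
F^TGr_k=o(1),\qquad F^T\Pi Gr_k=o(1),\qquad x^Tr_k=o(1),\qquad\|r_k\|^2=s^k\|\eta\|^2+o(1).
\]
By (\ref{eq:couple}), $PGr_k=r_{k+1}+o(1)$. For a fixed $K$, define
\[
z=x+\sum_{k=0}^{K-1}\lambda^{-k-1}r_k.
\]
Then $\|z\|\ge x^Tz=1+o(1)$. By (\ref{eq:r0}) the residual telescopes:
\[
(PG-\lambda I)z=\lambda^{-K}r_K+o(1).
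\]
Its norm is at most $3s^{K/2}+o(1)$. Applying $I-P$ to this identity shows that $\|z-Pz\|$ obeys the same bound. Using $Pz/\|Pz\|$ in (\ref{eq:smin}), we get $s_{\min}(\tilde G_S-\lambda I)\le Cs^{K/2}+o(1)$ for all large $K$, with $C$ independent of $K$.

\begin{theorem}\label{thm:low}
Let $\theta\in(0,\pi)$ and $\lambda\in(1,3]$ satisfy (\ref{eq:lowcond}). Then, for every $\epsilon>0$, whp $\rho(G)\ge\lambda-\epsilon$.
\end{theorem}
\begin{proof}
Since $K$ is arbitrary and $s<1$, steps (i)--(iii) give $\Phi_{\tilde G}(\lambda)\to0$. The matrices $\tilde G$ and $G$ have the same law, and Theorem \ref{thm:repair} finishes the proof.
\end{proof}

\section{Locating the threshold}

\subsection{Numerical evaluations}
\label{sec:num}

Each bound needs only one evaluation of elementary functions. Optimality of the parameters is not used.

\subsubsection{Lower bound on the critical gain}

Take $A=1/5$ and $B=9/100$. To the digits shown,
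\[
\arctan\sqrt{0.45}=0.59087,\qquad\arctan\frac{\sqrt{109}}6=1.04919,\qquad\sqrt{0.872}=0.93381.
\]
By (\ref{eq:M}), $M=1.09144$ and $\log M<0.08752$. Hence
\[
\bar\rho^{\,2}=\frac{21025}{1152}\log M<1.5974<1.264^2,
\]
and Theorem \ref{thm:up} gives $\rho(G)<1.264$ whp. We note that $1/1.264>0.791$.

\subsubsection{Upper bound on the critical gain}

Take $\theta=9/4$ and $\lambda=1.208$. To the digits shown, (\ref{eq:par}) gives
\[
e_+=0.963866,\quad e_-=0.468529,\quad m=1.91578,\quad R=0.66250,\quad\alpha=5.51016.
\]
Hence
\[
\frac{(\alpha-3)^3}{8(\alpha-1)}<0.4385<0.4388<R^2,
\]
and Theorem \ref{thm:low} gives $\rho(G)\ge1.208-o(1)$. We note that $1/1.208<0.828$. Table \ref{tab:all} compares these values with the earlier ones.

\begin{table}[h]
\caption{Bounds on the critical gain $1/\rho(G)$ as $n\to\infty$}\label{tab:all}
\vspace{.1in}\centering\def\arraystretch{1.2}
\begin{tabular}{||l||c|c||}\hline\hline
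Method & Lower bound & Upper bound\\ \hline\hline
Contraction, $\|W\|<1$ & $0.5$ & \\ \hline
Monotonicity \cite{WK20,CMN23} & $0.707$ & \\ \hline
Real eigenvalues of $W$ \cite{RS14} & & $1$\\ \hline\hline
Theorem \ref{thm:up}, $(A,B)=(0.2,0.09)$ & $\mathbf{0.791}$ & \\ \hline
Theorem \ref{thm:low}, $(\theta,\lambda)=(2.25,1.208)$ & & $\mathbf{0.828}$\\ \hline\hline
\end{tabular}
\end{table}

\subsection{Sharpness of the transition}

Theorem \ref{thm:repair} also yields concentration, which completes the main result.

\begin{theorem}\label{thm:main}
There are a constant $\gamma>0$ and deterministic numbers $\sigma_n$, with
\[
0.791\le\sigma_n\le0.828\qquad\mbox{for all large }n,
\]
such that the following holds with probability at least $1-Ce^{-c\sqrt n}$, simultaneously for all admissible $\phi$ and all $\sigma>0$.
\begin{itemize}
\item[(a)] If $\sigma\le\sigma_n-n^{-\gamma}$, then $I-W$ is a P-matrix, and (\ref{eq:layer}) has exactly one solution for every $b$.
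\item[(b)] If $\sigma\ge\sigma_n+n^{-\gamma}$, then $I-W$ is not a P-matrix, and (\ref{eq:layer}) has at least two solutions for some $b$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $n$ large, let $\rho_n$ be a median of $\rho(G)$, and set $\sigma_n=1/\rho_n$. Section \ref{sec:num} gives the stated range.

For $r\ge1$ and $\epsilon\in(0,1]$, consider
\[
\mathcal A=\{G\in\cG_n:\rho(G)\ge r\},\qquad\mathcal B=\{G\in\cG_n:\rho(G)<r-\epsilon\}.
\]
If $G'\in\mathcal A$ and $G\in\mathcal B$, then $\lambda=\rho(G')$ lies in $[1,3]$ and $\Phi_G(\lambda)\le\|G-G'\|_F$. Theorem \ref{thm:repair} therefore forces $\|G-G'\|_F>c_0\epsilon^J$. For two sets at distance $d$, the product of their standard Gaussian measures is at most $e^{-d^2/4}$ \cite{Mau91}. Thus
\[
\Pp(\mathcal A)\,\Pp(\mathcal B)\le\exp\big(-nc_0^2\epsilon^{2J}/4\big).
\]
For $r=\rho_n$ we have $\Pp(\mathcal A)\ge1/3$, and for $r=\rho_n+2\epsilon$ we have $\Pp(\mathcal B)\ge1/3$. It follows that
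\[
\Pp\big(|\rho(G)-\rho_n|\ge2\epsilon\big)\le6\exp\big(-nc_0^2\epsilon^{2J}/4\big)+Ce^{-cn}.
\]
Take $\epsilon=n^{-1/(4J)}$ and $\gamma=1/(5J)$. The claims follow from Lemma \ref{lem:red} and the Fiedler--Pt\'ak theorem.
\end{proof}

\subsection{Consequences for the standard criteria}

The reservoir $z_{k+1}=\phi(Wz_k+b_k)$ has the \emph{echo state property} for an input sequence $(b_k)_{k<0}$ if at most one bounded state sequence $(z_k)_{k\le0}$ is compatible with it \cite{Jae01}.

\begin{corollary}\label{cor:esp}
Fix $\sigma\in(0.828,1)$ and an admissible $\phi$. Whp, $W$ has spectral radius below one, and the echo state property fails for some constant input.
\end{corollary}
\begin{proof}
The spectral radius is at most $\sigma+o(1)$ \cite{Gem86}. The two equilibria in Theorem \ref{thm:main}(b) are distinct constant state sequences for the same input.
\end{proof}

The offending input depends on $W$ and is chosen from all of $\R^n$. The corollary makes no claim about inputs confined to a subspace of small dimension. For $\phi=\tanh$, the offending inputs contain an open set. Indeed, $a\mapsto a-W\tanh(a)$ has degree one, and by Appendix \ref{app:red} its Jacobian determinant is negative on a nonempty open set. Every point in the image of that set must have a second preimage.

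A \emph{diagonal certificate} is a diagonal matrix $\Lambda\succ0$ with $\Lambda(I-W)+(I-W)^T\Lambda\succ0$ \cite{RWM20}. The choice $\Lambda=I$ is the condition of \cite{WK20}. The additional $n$ parameters do not enlarge the range of gains.

\begin{corollary}\label{cor:lmi}
For fixed $\sigma<1/\sqrt2$, whp a diagonal certificate exists. For fixed $\sigma>1/\sqrt2$, whp none exists. In particular, for $1/\sqrt2<\sigma<0.791$ the layer is whp well-posed and has no diagonal certificate.
\end{corollary}
\begin{proof}
The spectrum of $H=(W+W^T)/2$ follows the semicircle law on $[-\sqrt2\sigma,\sqrt2\sigma]$, and its top eigenvalue tends to $\sqrt2\sigma$. So $\Lambda=I$ works for $\sigma<1/\sqrt2$.

Now let $1<1+\delta<\sqrt2\sigma$. As in \cite{MS16}, we use a spectral projection as a dual witness. Let $X$ project onto the eigenvectors of $H$ with eigenvalue at least $1+\delta$, and set $N=(W-I)X$. Whp $\|N\|\le C$ and $\tr N=\tr(H-I)X\ge cn$. The law of $N$ is invariant under orthogonal conjugation. Concentration on the sphere and a union bound then show that whp $N_{ii}>0$ for all $i$. Hence $\tr\big(\Lambda(I-W)X\big)<0$ for every diagonal $\Lambda\succ0$. A certificate would make this trace nonnegative. The last claim follows from Theorem \ref{thm:main}(a).
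\end{proof}

\section{Conclusion}

We studied well-posedness of a Gaussian equilibrium layer over all inputs, or equivalently the P-property of $I-\sigma G$. It has a sharp transition between $0.791$ and $0.828$, common to all admissible activations. The monotonicity condition and its diagonal extension are therefore strictly conservative, and the spectral radius rule is not sufficient even for typical random weights.

The convergence of $\sigma_n$ and the value of its limit remain open. Other natural questions concern non-Gaussian weights, inputs restricted to a subspace, and the threshold of the echo state property under time-varying inputs.

\appendix

\section{Proof of Lemma \ref{lem:red}}
\label{app:red}

Let $\mathcal D$ be the cube of diagonal matrices with entries in $[0,1]$.

Suppose first that $\sigma\rho(G)<1$. If $x=DWx$ with $D\in\mathcal D$, then $x_i(Wx)_i\ge x_i^2$ for all $i$, and (\ref{eq:feas}) forces $x=0$. By compactness there is $\nu>0$ with $\|(I-DW)x\|\ge\nu\|x\|$ for all $D\in\mathcal D$ and all $x$. The map $f(z)=z-\phi(Wz+b)$ satisfies $f(z)-f(z')=(I-DW)(z-z')$ for some $D\in\mathcal D$ depending on $z,z'$. Hence $f$ is injective and has closed image. The image is also open, by invariance of domain. So $f$ is a bijection and has exactly one zero.

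Suppose now that $\sigma\rho(G)>1$, so that some $W_S$ has a real eigenvalue $\mu>1$. If all principal minors of $I-W_S$ were nonnegative, expanding in powers of $\mu-1$ would give $\det(\mu I-W_S)\ge(\mu-1)^{|S|}>0$, which is false. Thus $\det(I-DW)<0$ at some vertex of $\mathcal D$. At $D=0$ the determinant is $1$. Both signs therefore occur in the interior of $\mathcal D$, and there are $d_i\in(0,1)$ and $x\neq0$ with $x=\diag(d)Wx$.

Put $u=Wx$. Since $\phi$ is admissible, it has a derivative below $d_i$ at some point and a derivative above $d_i$ at another. For a small enough $t>0$, the intermediate value theorem gives, for every $i$, a number $a_i$ with
\[
\phi(a_i+tu_i)-\phi(a_i)=td_iu_i=tx_i.
\]
If $u_i=0$, any $a_i$ will do. Set $z=\phi(a)$ and $b=a-Wz$. Both $z$ and $z+tx$ solve (\ref{eq:layer}). \qed

\section{Proof of Theorem \ref{thm:repair}}
\label{app:repair}

\subsection{The set $\cG_n$}

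For small absolute constants $\kappa$ and $\delta$, let $\cG_n$ consist of the matrices with the following properties.
\begin{itemize}
\item[(G1)] $\|G\|\le3$.
\item[(G2)] $\|G_T\|\le1/4$ whenever $|T|\le\kappa n$.
\item[(G3)] $\|(G^Ty)_T\|_1\ge6\delta\sqrt n$ whenever $|T|\ge\kappa n$, $\|y\|=1$, and $\|y\|_1\le\delta\sqrt n$.
\end{itemize}
We check that they fail with exponentially small probability.

For a fixed $T$ of size $\lfloor\kappa n\rfloor$, we have $\Pp(\|G_T\|>2\sqrt\kappa+1/8)\le e^{-n/128}$. There are at most $(e/\kappa)^{\kappa n}$ such sets. This gives (G2) for a small $\kappa$, which we now fix.

For (G3), let $y_0$ be a fixed unit vector. Then $\sqrt n\,G^Ty_0$ is standard Gaussian, and each of its entries has modulus below $\kappa/4$ with probability at most $\kappa/5$. By Hoeffding's inequality, at most $\kappa n/2$ entries do so, except with probability $e^{-\kappa^2n/6}$. In that case $\|(G^Ty_0)_T\|_1\ge\kappa^2\sqrt n/8$ for all $T$ with $|T|\ge\kappa n$.

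Let $\zeta=\kappa^2/96$ and $k=\lceil\delta n\rceil$. The $k$-sparse unit vectors have a $\zeta$-net of size at most $\binom nk(3/\zeta)^k$. For small $\delta$, the above estimate holds on the whole net except with probability $Ce^{-cn}$. Any $y$ as in (G3) is within $\sqrt\delta$ of its restriction to its $k$ largest entries, and hence within $2\sqrt\delta$ of a $k$-sparse unit vector. If $2\sqrt\delta\le\zeta$, it is within $2\zeta$ of the net. With (G1) we get
\[
\|(G^Ty)_T\|_1\ge\Big(\frac{\kappa^2}8-6\zeta\Big)\sqrt n=6\zeta\sqrt n\ge6\delta\sqrt n.
\]

\subsection{Repairing an approximate eigenvector}

Let $G\in\cG_n$, $\lambda\in[1,3]$, and $\epsilon\in(0,1]$. Set
\[
J=\Big\lceil\frac4{\delta^2}\Big\rceil,\qquad t_j=\frac1{20}\Big(\frac{\delta\epsilon}8\Big)^j\quad(0\le j\le J),\qquad c_0=\frac1{20}\Big(\frac\delta8\Big)^J.
\]
Assume $\Phi_G(\lambda)\le c_0\epsilon^J=t_J$. Then some unit vector $x$, supported on a set $S$, satisfies $\|(Gx-\lambda x)_S\|\le t_J$.

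\medskip\noindent\underline{\textbf{\emph{(i) Many entries of $x$ are large.}}}
Let $T=\{i:\sqrt n|x_i|\ge t_0\}$. Then $\|x-x_T\|\le t_0$, and (G1) gives
\[
0.95\le\lambda-t_J\le x^TGx\le\|G_T\|+6t_0=\|G_T\|+0.3.
\]
By (G2), $|T|>\kappa n$.

\medskip\noindent\underline{\textbf{\emph{(ii) Discarding the small entries.}}}
The $J$ bands $B_j=\{i:t_{j+1}\le\sqrt n|x_i|<t_j\}$, $0\le j<J$, are disjoint. Fix $j$ with $|B_j|\le n/J\le\delta^2n/4$. Put
\[
S'=\{i:\sqrt n|x_i|\ge t_{j+1}\},\qquad x'=x_{S'},\qquad N=G-(\lambda-\epsilon)I.
\]
Then $T\subseteq S'\subseteq S$ and $\|x-x'\|\le t_{j+1}$. Hence
\[
(Nx')_{S'}=\epsilon x'+r,\qquad\mbox{where}\quad\|r\|\le t_J+3t_{j+1}\le4t_{j+1}.
\]

\medskip\noindent\underline{\textbf{\emph{(iii) Correcting the large entries.}}}
Let $\mathcal U$ be the box of vectors supported on $T$ with $\|u\|_\infty\le t_0/(2\sqrt n)$. Let $\mathcal K\subset\R^{S'}$ be the closed orthant that contains $x'$. For every $u\in\mathcal U$, the vector $x'+u$ has the same support and the same signs as $x'$. If $(N(x'+u))_{S'}\in\mathcal K$ for some $u\in\mathcal U$, then $x'+u$ satisfies (\ref{eq:feas}) with $\lambda-\epsilon$ in place of $\lambda$, and we are done.

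Otherwise the compact convex set $\{(N(x'+u))_{S'}:u\in\mathcal U\}$ is strictly separated from the self-dual cone $\mathcal K$. So there is a unit vector $y\in\mathcal K$ with $y^TN(x'+u)<0$ for all $u\in\mathcal U$. Maximizing over $u$ gives
\begin{equation}\label{eq:sep}
\epsilon\sum_{i\in S'}|y_i||x_i|+\frac{t_0}{2\sqrt n}\,\|(N^Ty)_T\|_1<-y^Tr\le4t_{j+1}.
\end{equation}
Both terms on the left are nonnegative. Since $\sqrt n|x_i|\ge t_j$ on $S'\setminus B_j$, the bound on the first term gives
\[
\|y\|_1\le\sqrt{|B_j|}+\frac{4t_{j+1}}{\epsilon t_j}\sqrt n\le\frac\delta2\sqrt n+\frac\delta2\sqrt n=\delta\sqrt n.
\]
Now (G3) applies, and $0\le\lambda-\epsilon\le3$ gives
\[
\|(N^Ty)_T\|_1\ge6\delta\sqrt n-3\|y\|_1\ge3\delta\sqrt n.
\]
However, the bound on the second term in (\ref{eq:sep}) gives $\|(N^Ty)_T\|_1<8t_{j+1}\sqrt n/t_0\le\delta\sqrt n$. This contradiction proves the theorem. \qed

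\end{document}
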